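\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\E}{\mathbf E}
\newcommand{\Ball}{\mathbb B}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diag}{diag}

\title{Sketching with One Point Set for All Zonal Kernels on Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The centers of a kernel sketch on the sphere can be fixed before the kernel is known, at the price of an absolute constant. For all $d\ge2$ and $D\ge1$, we prove that there is one set of at most $CD$ points on $\Sd$ that satisfies equal-weight Marcinkiewicz--Zygmund inequalities for every rotation-invariant space of dimension at most $D$, and for every zonal kernel of effective dimension at most $D$. There is no logarithmic factor, and $C$ does not depend on $d$. The statement is false on the circle. It follows that one set of $Cm$ centers has, for every zonal kernel, at most twice the uniform error of the best $m$ centers chosen for that kernel. We also obtain error bounds for noisy data, and spherical designs of optimal order with the same sketching guarantees. The main tool is a Kadison--Singer theorem in which one signing balances infinitely many frames.
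\end{abstract}

\section{Introduction}
Kernel methods for data on the sphere lead to dense linear systems as large as the data set. Sketching reduces the cost by using only the kernel translates at a small set of centers. In practice the kernel is rarely known in advance. Its width and smoothness are tuned, and for an isotropic random field its whole power spectrum may be the object of study. One would therefore like to choose the centers, and the observation sites, once for all kernels.

Lin, Wang and Zhou \cite{LWZ} proposed such a choice, namely a spherical design. Their analysis covers kernels whose Fourier--Legendre coefficients decay like $k^{-2\gamma}$. For these kernels the leading eigenspaces consist of polynomials of low degree, which a design integrates exactly. For a general zonal kernel, the leading eigenspaces may involve an arbitrary set of degrees, and polynomial exactness no longer suffices. In this paper we ask whether a single point set can be of optimal size for all zonal kernels.

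Earlier results either let the points depend on the kernel or lose a growing factor. For one space of dimension $D$, the solution of the Kadison--Singer problem \cite{MSS} and repeated halving give a discretization with $O(D)$ points \cite{NOU,LT}. For one kernel, it gives sharp bounds for sampling recovery \cite{DKU,KPUU}; see \cite{CDKU} for constructive results. These points are tailored to the space or the kernel. Recent higher-rank signing theorems \cite{Kat,Ban} can treat $r$ spaces together, with an extra factor $\log r$ in the number of points. However, $\mathbb S^2$ has $\exp(c\sqrt D)$ invariant spaces of dimension at most $D$, and a continuum of kernels.

Independent random points can be drawn without knowing the kernel, but they lose logarithmic factors. This happens in Nystr\"om sketching \cite{RCR}, in universal sampling of signals \cite{AKM}, and in universal discretization \cite{RV,DKT}. Some loss is unavoidable for such points, because they cluster. On the line there is an obstruction for all point sets: Olevskii and Ulanovskii \cite{OU} constructed sampling sequences for all compact spectra of a given measure, and proved that the sampling bounds cannot be uniform.

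This paper makes three contributions. First, we show that on $\Sd$ with $d\ge2$ there is no such obstruction: $CD$ points serve all zonal kernels of effective dimension at most $D$, with an absolute constant $C$. Second, we derive sketching guarantees for exact and noisy data that need no assumption on the spectrum, and we show that suitable spherical designs of optimal order have them. Third, we prove the signing theorem behind these results. It applies to all bounded mixtures of a dictionary of matrices with common off-diagonal decay. Our results are existence statements with very large constants, so we report no experiments.

Section~\ref{sec:setting} introduces universal point sets. Section~\ref{sec:results} states and discusses the results, and Section~\ref{sec:proofs} contains the proofs.

\section{Sketching with Universal Point Sets}\label{sec:setting}
Throughout, $C$ and $c$ are positive absolute constants and $C_d$ depends only on $d$. Their values may change between occurrences. Functions are real, and point sets may have repetitions.

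\subsection{Zonal kernels}
Let $\omega$ be the uniform probability measure on $\Sd$. Let $\mathbb H_k$ be the space of spherical harmonics of degree $k$, and put $Z_k=\dim\mathbb H_k$. The reproducing kernel of $\mathbb H_k$ is $Z_kP_k(x\cdot y)$, where $P_k$ is the generalized Legendre polynomial with $P_k(1)=1$ \cite{Mul}. The space $\Pi_t$ of polynomials of degree at most $t$ has dimension $N_t=Z_0+\dots+Z_t$.

A \emph{zonal kernel} is a function
\[
\phi(x\cdot y)=\sum_{k\ge0}\hat\phi_kZ_kP_k(x\cdot y),\qquad \hat\phi_k\ge0,\qquad \sum_k\hat\phi_kZ_k<\infty .
\]
Its native space $\mathcal N_\phi$ has the norm $\|f\|_\phi^2=\sum_k\|f_k\|_2^2/\hat\phi_k$. Here $f_k$ is the component of $f$ in $\mathbb H_k$, which must vanish if $\hat\phi_k=0$. We write $\sigma_1\ge\sigma_2\ge\cdots$ for the eigenvalues of $\phi$, that is, the numbers $\hat\phi_k$ with multiplicities $Z_k$. For $\lambda>0$, define the effective dimension and the regularized norm by
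\[
\mathcal D_\phi(\lambda)=\sum_j\frac{\sigma_j}{\sigma_j+\lambda},\qquad \|f\|_{\phi,\lambda}^2=\|f\|_2^2+\lambda\|f\|_\phi^2 .
\]
The latter is the native norm of the kernel with coefficients $\hat\phi_k/(\hat\phi_k+\lambda)$. Hence
\begin{equation}\label{eq:point}
|f(x)|^2\le\mathcal D_\phi(\lambda)\|f\|_{\phi,\lambda}^2 .
\end{equation}

\subsection{Sketching with universal point sets}
For a finite set $X\subset\Sd$, put $\|f\|_X^2=|X|^{-1}\sum_{x\in X}f(x)^2$. Let $\mathcal H_{X,\phi}$ be the span of the translates $\phi_x=\phi(x\cdot{}\,)$, $x\in X$. The orthogonal projection $I_X$ of $\mathcal N_\phi$ onto $\mathcal H_{X,\phi}$ is kernel interpolation on $X$. The quality of the centers is measured by
\[
e_p(X,\phi)=\sup_{\|f\|_\phi\le1}\|f-I_Xf\|_p,\qquad p\in\{2,\infty\}.
\]
Given data $y_i=f^*(x_i)+\varepsilon_i$ at sites $\Lambda=\{x_i\}$, the sketched estimator of \cite{RCR,LWZ} is
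\begin{equation}\label{eq:est}
f_{\Lambda,X,\lambda}=\arg\min_{f\in\mathcal H_{X,\phi}}\frac1{|\Lambda|}\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_\phi^2 .
\end{equation}

\begin{definition}
A finite set $X\subset\Sd$ is \emph{$(D,\eta)$-universal} if, for every zonal kernel $\phi$ and every $\lambda>0$ with $\mathcal D_\phi(\lambda)\le D$,
\begin{equation}\label{eq:univ}
\bigl|\|f\|_X^2-\|f\|_2^2\bigr|\le\eta\|f\|_{\phi,\lambda}^2\qquad\text{for all } f\in\mathcal N_\phi .
\end{equation}
\end{definition}

Taking $\phi=\sum_{k\in T}Z_kP_k$ and letting $\lambda\to0$, we see that such a set satisfies
\begin{equation}\label{eq:mz}
(1-\eta)\|f\|_2^2\le\|f\|_X^2\le(1+\eta)\|f\|_2^2,\qquad f\in\bigoplus_{k\in T}\mathbb H_k,
\end{equation}
for every set of degrees $T$ with $\sum_{k\in T}Z_k\le D$. These are all the rotation-invariant spaces of dimension at most $D$.

Exact quadrature does not imply this property. The Gauss--Legendre product rule on $\mathbb S^2$ has $2k^2$ nodes and is exact on $\Pi_{2k-1}$. Yet a zonal harmonic of degree $k$ vanishes at all its nodes, although $\mathbb H_k$ has dimension only $2k+1$.

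\section{Theoretical Behaviors}\label{sec:results}
The main result is that universal sets of linear size exist.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $d\ge2$, $D\ge1$ and $0<\eta\le1/2$, the sphere $\Sd$ contains a $(D,\eta)$-universal set of at most $C\eta^{-C}D$ points.
\end{theorem}

Neither the order in $D$ nor the condition $d\ge2$ can be improved.

\begin{proposition}\label{prop:lower}
For $d\ge2$, a $(D,\eta)$-universal set has at least $D/\eta$ points. On $\mathbb S^1$, no finite set is $(2,1/2)$-universal.
\end{proposition}

For a single space the dependence on $\eta$ can be taken to be $\eta^{-2}$. Our proof gives a much larger exponent, and we do not know whether $\eta^{-2}$ is possible in Theorem~\ref{thm:main}. The applications need only $\eta=1/2$.

\begin{theorem}\label{thm:approx}
Let $m\ge1$ be an integer and let $X$ contain a $(2m,1/2)$-universal set. Then, for every zonal kernel $\phi$,
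\begin{equation}\label{eq:approx}
e_2(X,\phi)^2\le\frac1m\sum_{j>m}\sigma_j,\qquad
e_\infty(X,\phi)^2\le4\sum_{j>m}\sigma_j\le4\inf_{|Y|\le m}e_\infty(Y,\phi)^2 .
\end{equation}
\end{theorem}

By Theorem~\ref{thm:main}, we may take $|X|\le Cm$. The first bound is the one that Dolbeault, Krieg and Ullrich \cite{DKU} proved for a general reproducing kernel, with points depending on the kernel. The second says that not knowing the kernel costs only a constant factor in the number of centers and a factor two in the error. Since $e_\infty(X,\phi)^2$ is the largest kriging variance for the covariance $\phi$, one network of sites is nearly optimal for all isotropic Gaussian fields.

We turn to noisy data.

\begin{theorem}\label{thm:noise}
Let $\Lambda$ be $(D,1/2)$-universal and let $X$ contain a $(D,1/2)$-universal set. Let the $\varepsilon_i$ be independent, with mean zero and variance at most $M^2$. Then, for every zonal kernel $\phi$, every $\lambda>0$ with $\mathcal D_\phi(\lambda)\le D$ and every $f^*\in\mathcal N_\phi$,
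\[
\E\|f_{\Lambda,X,\lambda}-f^*\|_2^2\le12\lambda\|f^*\|_\phi^2+\frac{4M^2\mathcal D_\phi(\lambda)}{|\Lambda|}.
\]
\end{theorem}

This is the usual bias--variance bound of regularized least squares without sketching, obtained with $CD$ fixed centers. Larger sets of sites come from Theorem~\ref{thm:main} with a larger $D$. If $\hat\phi_k\sim k^{-2\gamma}$ and $\lambda\sim|\Lambda|^{-2\gamma/(2\gamma+d)}$, the theorem gives the minimax rate with $O(|\Lambda|^{d/(2\gamma+d)})$ centers, whereas the condition in \cite{LWZ} asks for the square of this number. The main point, however, is that the same centers remain valid when the kernel is changed.

The centers can be taken to form a spherical $t$-design, that is, an equal-weight quadrature rule that is exact on $\Pi_t$.

\begin{corollary}\label{cor:design}
For $d\ge2$ and $t\ge1$, there is a spherical $t$-design with at most $C_dt^d$ points that contains an $(N_t,1/2)$-universal set.
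\end{corollary}

All these results rest on a theorem about matrices. Let $V$ be a finite set. A \emph{dictionary} $\mathcal Q$ is a countable family of real positive semidefinite $V\times V$ matrices with diagonal entries at most $1$. Its \emph{envelope} is $E_{ij}=\sup_{Q\in\mathcal Q}|Q_{ij}|$. Given $\epsilon>0$ and $B\ge1$, consider two conditions.
\begin{itemize}
\item[(H1)] For all $i\in V$ and all integers $k\ge0$, at most $B16^k/\epsilon$ indices $j$ satisfy $E_{ij}\ge2^{-k}$.
\item[(H2)] For every nonempty $\Omega\subset V$ and $0<\tau\le1$, the $\Omega\times\Omega$ submatrices of the members of $\mathcal Q$ have a $\tau$-net of size at most $B|\Omega|^2\tau^{-3}$ in the entrywise maximum norm.
\end{itemize}
Call $G$ \emph{admissible} if its operator norm satisfies $\|G\|\le1$ and
\[
G=\epsilon\sum_{Q\in\mathcal Q}\pi_QQ,\qquad\pi_Q\ge0,\qquad\sum_Q\pi_Q\le1 .
\]

\begin{theorem}\label{thm:sign}
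There are absolute constants $\epsilon_0,c_0>0$ with the following property. If $\epsilon\le\epsilon_0$, $B\le1/\epsilon$, and (H1) and (H2) hold, then there is one $s\in\{\pm1\}^V$ such that
\begin{equation}\label{eq:sign}
\|G^{1/2}\diag(s)G^{1/2}\|\le\epsilon^{c_0}\qquad\text{for every admissible }G,
\end{equation}
and
\begin{equation}\label{eq:deg}
\Bigl|\sum_{j:\,E_{ij}\ge2^{-k}}s_j\Bigr|\le\epsilon^{c_0}B16^k/\epsilon\qquad\text{for all }i\in V,\ k\ge0 .
\end{equation}
\end{theorem}

If $0\preceq G\preceq I$ and $G_{ii}\le\epsilon$, then the dictionary $\{G/\epsilon\}$ satisfies (H1) and (H2) with $B=1$. So Theorem~\ref{thm:sign} contains the real signing form of the Kadison--Singer theorem \cite{MSS}, with a weaker exponent. The proof does not use that theorem.

Our signs come from the Lov\'asz local lemma. Bilu and Linial \cite{BL} used this lemma for signings of graphs. The recent paper \cite{Lp} uses it to halve a sample for one subspace and a whole range of exponents $p\le2$. We claim no novelty for the case of one frame; the new feature is uniformity over all admissible $G$. We also use Maurey's empirical method \cite{Pis}, ball growing \cite{Awe}, the idea of containers determined by small fingerprints \cite{KW}, and an interpolation argument in the spirit of van Handel \cite{vH}.

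\section{Proofs}\label{sec:proofs}
To prove Theorem~\ref{thm:sign}, we balance the level sets of all vectors $Ga$ with $a\in\mathbb Z^V$. There are too many of these for a union bound. We show that a problem of size $n$ on a set of $e^\ell n$ points splits, almost without loss, into two kinds of smaller problems. One lives on a subset of at most $e^{\ell/4}n$ points, taken from a short list that does not depend on $G$. The others live in small balls. After iterating, we are left with few enough tests near each point for the local lemma to apply.

\subsection{Preliminaries}
In Sections 4.1--4.3 we assume the hypotheses of Theorem~\ref{thm:sign}, and $\|\cdot\|_p$ refers to counting measure. Define $r<2$ and $\ell_0$ by
\[
\frac2r=1+\frac1{20000},\qquad\ell_0=\epsilon^{-1/100}.
\]
We take $\epsilon_0$ so small that every $\ell\ge\ell_0$ is as large as the estimates below require. An admissible $G$ satisfies $|G_{ij}|\le\epsilon E_{ij}\le\epsilon$. An integer vector $a$ satisfies $|\supp a|\le\|a\|_1\le\|a\|_r^r$.

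Let $\psi(u)=\min\{(|u|-1)_+,1\}$, applied to vectors coordinatewise, and let
\[
[f]=\Bigl(\sum_i\min\{|f_i|,1\}^{10}\Bigr)^{1/10}.
\]
We write $[f]_\Omega$ when the sum is restricted to $\Omega$. The functional $[\cdot]$ is subadditive, and $[f]^{10}\le\|f\|_p^p$ for $p\le10$. For $\tau\le1$, at most $\tau^{-10}[f]^{10}$ coordinates satisfy $|f_i|\ge\tau$. Moreover,
\begin{equation}\label{eq:pert}
\|\psi(f)-\psi(g)\|_1+\bigl|[f]^{10}-[g]^{10}\bigr|\le11\,[f-g]\,([f]+[f-g])^9 .
\end{equation}
Indeed, $|\psi(u)-\psi(v)|\le\min\{|u-v|,1\}$, and this difference vanishes unless $\min\{|u|,1\}+\min\{|u-v|,1\}\ge1$. H\"older's inequality then bounds the first term, and subadditivity bounds the second.

We will round vectors at random. Let $a$ be an integer vector with $\|a\|_r^r\le n$, where $n\ge1$, and let $h\ge1$. Round each $a_j$ independently to one of the two adjacent multiples of $h$, preserving its mean. Call the result $\tilde a$. Then
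\[
\supp\tilde a\subset\supp a,\qquad\E|\tilde a_j|=|a_j|,\qquad\operatorname{Var}\tilde a_j\le h|a_j| .
\]
By Markov's inequality, with probability at least $1-1/200$,
\begin{equation}\label{eq:round}
\|\tilde a\|_1\le400n,\qquad\|\tilde a-a\|_2^2\le400hn,\qquad\|\tilde a\|_2\le21h^{1/2}n^{1/r}.
\end{equation}
The third bound follows from the second, since $\|a\|_2\le\|a\|_r$.

The first lemma removes the dependence on $G$.

\begin{lemma}\label{lem:net}
Let $\ell\ge\ell_0$, $n\ge\ell^{100}$, $1\le h\le\ell^{80}$ and $\ell^{-80}\le\kappa\le1$. Let $\Omega\subset V$ satisfy $1\le|\Omega|\le e^\ell n$. There is a set $\mathcal F\subset\mathbb R^\Omega\times\mathbb R^\Omega$ with
\[
\log|\mathcal F|\le C\ell\,\bigl(n/h+h\kappa^{-1/5}n^{0.9}\bigr)
\]
and the following property. For every admissible $G$ and every $b\in(h\mathbb Z)^\Omega$ with $\|b\|_1\le400n$ and $\|b\|_2\le21h^{1/2}n^{1/r}$, there is a pair $(b,F)\in\mathcal F$ with
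\[
\sum_{i\in\Omega}|(Gb)_i-F_i|^{10}\le\kappa n .
\]
\end{lemma}

\begin{proof}
With $m=\lfloor400n/h\rfloor$, there are at most $\binom{2|\Omega|+m}{m}\le\exp(C\ell n/h)$ possible vectors $b$.

By (H1), $\sum_jE_{ij}^5\le CB/\epsilon\le C\epsilon^{-2}$. So each $Q\in\mathcal Q$ has norm at most $C\epsilon^{-2/5}$ from $\ell^1$ to $\ell^5$ and from $\ell^{5/4}$ to $\ell^\infty$. By interpolation, the same bound holds from $\ell^{10/9}$ to $\ell^{10}$. The Cauchy--Schwarz inequality for the form $Q$ then gives
\[
\|Qb\|_{10}^2\le C\epsilon^{-2/5}\langle b,Qb\rangle .
\]
Draw $Q_1,\dots,Q_\nu$ independently according to $\pi$, giving any missing mass to the zero matrix. Since $\ell^{10}$ has type 2,
\[
\E\Bigl\|Gb-\frac\epsilon\nu\sum_{u=1}^\nu Q_ub\Bigr\|_{10}^2\le\frac C\nu\,\E\|\epsilon Q_1b\|_{10}^2\le\frac{C\epsilon^{3/5}}\nu\langle b,Gb\rangle\le\frac{Chn^{2/r}}\nu .
\]
For $\nu=\lceil Ch\kappa^{-1/5}n^{2/r-1/5}\rceil$, some outcome therefore has error at most $\frac12(\kappa n)^{1/10}$.

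Now replace the $\Omega\times\Omega$ submatrix of each nonzero $Q_u$ by a member of the net in (H2), with $\tau$ defined by $400n\tau|\Omega|^{1/10}=\frac12(\kappa n)^{1/10}$. The resulting vector $F$ has the required accuracy. The logarithm of the size of the net is at most $C(\ell+\log n)$. Hence, given $b$, the logarithm of the number of possible $F$ is at most $C\nu(\ell+\log n)\le C\ell h\kappa^{-1/5}n^{0.9}$.
\end{proof}

The second lemma produces the signs.

\begin{lemma}\label{lem:lll}
Let $\varphi_\alpha\in[0,1]^V$ be countably many nonzero vectors. Suppose that they have weights $\nu_\alpha>0$ with $\sum_{\alpha:\,i\in\supp\varphi_\alpha}\nu_\alpha\le1$ for every $i$. Then for each $\beta\ge1$ there is $s\in\{\pm1\}^V$ with
\[
|\langle s,\varphi_\alpha\rangle|\le|\supp\varphi_\alpha|/\beta+\beta\log(8\beta^2/\nu_\alpha)\qquad\text{for all }\alpha .
\]
\end{lemma}

\begin{proof}
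There are finitely many sign vectors, so it suffices to treat finite families. Put $S=|\supp\varphi_\alpha|$ and $z_\alpha=\nu_\alpha/(4\beta^2)\le1/4$. For independent uniform signs, Hoeffding's inequality shows that the $\alpha$th bound fails with probability at most $z_\alpha e^{-S/(2\beta^2)}$. The sum of $z_{\alpha'}$ over the vectors whose supports meet $\supp\varphi_\alpha$ is at most $S/(4\beta^2)$. Hence the corresponding product of the $1-z_{\alpha'}$ is at least $e^{-S/(2\beta^2)}$. The asymmetric local lemma \cite[Lemma 5.1.1]{AS} applies.
\end{proof}

\subsection{Decomposition into a container and small balls}
For $\ell\ge\ell_0$, put
\[
H=\ell^{2000},\qquad\theta=\ell^{-2010},\qquad t=\ell^{-7},\qquad R=\lfloor\ell^{1/2}\rfloor .
\]
Let $\Gamma_\ell$ be the graph on $V$ that joins distinct $i,j$ when $E_{ij}\ge\theta$. Write $\Ball(S,k)$ for the set of vertices within distance $k$ of $S$. By (H1), all degrees are at most $\ell^C$. Therefore
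\begin{equation}\label{eq:ball}
|\Ball(v,2R+1)|\le e^{\ell/20}\qquad\text{for every }v\in V .
\end{equation}
An \emph{$\ell$-configuration} is a pair $(\Omega,a)$ with $a\in\mathbb Z^V$ and $\Ball(\supp a,1)\subset\Omega\subset V$. It is also an $\ell/2$-configuration, because $\Gamma_{\ell/2}\subset\Gamma_\ell$. For a given admissible $G$, put
\[
\size(\Omega,a)=\|a\|_r^r+[Ga]_\Omega^{10},\qquad\Psi(\Omega,a)=\psi(Ga)\mathbf 1_\Omega .
\]

\begin{proposition}\label{prop:dec}
Let $\ell\ge\ell_0$, let $n\ge1$ be an integer, and let $1\le|\Omega|\le e^\ell n$. There is a family $\mathcal C_\ell(\Omega,n)$ of at most $\exp(n\ell^{-1/2})$ subsets of $\Omega$, each of cardinality at most $e^{\ell/4}n$, with the following property.

Let $G$ be admissible and let $(\Omega,a)$ be an $\ell$-configuration of size at most $n$. Then there are finitely many $\ell$-configurations $(\Omega_q,a_q)$, $q\ge0$, such that $\Omega_0\in\mathcal C_\ell(\Omega,n)$, each $\Omega_q$ with $q\ge1$ is a ball of radius $R$, and
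\begin{align}
\sum_q\size(\Omega_q,a_q)&\le\size(\Omega,a)+C\ell^{-0.03}n,\label{eq:dec1}\\
\Bigl\|\Psi(\Omega,a)-\sum_q\Psi(\Omega_q,a_q)\Bigr\|_1&\le C\ell^{-0.03}n .\label{eq:dec2}
\end{align}
If $n<H$, then $\mathcal C_\ell(\Omega,n)=\{\emptyset\}$.
\end{proposition}

\begin{proof}
\emph{Step 1: clusters.} Give each vertex $j$ the mass $|a_j|^r$. Call $v\in\supp a$ \emph{heavy} if $\Ball(v,R)$ has mass at least $H$. Start with $U=\supp a$, and repeat the following while $U$ contains a vertex $v$ that is not heavy.

Let $w_k$ be the mass of $U\cap\Ball(v,2k)$. Since $1\le w_0\le w_{\lfloor R/2\rfloor}<H$, some $k<\lfloor R/2\rfloor$ satisfies $w_{k+1}\le(1+\ell^{-0.4})w_k$. Form a new cluster $J_q=U\cap\Ball(v,2k)$, and put $a_q=a\mathbf 1_{J_q}$ and $\Omega_q=\Ball(v,R)$. Discard the other vertices of $U\cap\Ball(v,2k+2)$. Remove the cluster and the discarded vertices from $U$.

At the end, $U$ consists of heavy vertices. Each cluster is at distance at least $3$ from the other clusters and from $U$. So the sets $\widehat J_q=\Ball(J_q,1)\subset\Omega\cap\Omega_q$ are disjoint from each other and from $\Ball(U,1)$. Let $a^*$ be the discarded part of $a$, and let $\bar a=a-a^*$. Every removed vertex has mass less than $H$, so $a_j^2\le\ell^{0.1}|a_j|^r$ there. Consequently
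\begin{equation}\label{eq:l2}
\|a^*\|_2^2\le\ell^{-0.3}n,\qquad\sum_{q\ge1}\|a_q\|_2^2\le\ell^{0.1}n,\qquad[G\bar a]_\Omega^{10}\le Cn .
\end{equation}

Let $G'$ be the $\Omega\times\Omega$ submatrix of $G$ with all blocks $\widehat J_q\times\widehat J_q$ replaced by zero. It is symmetric, and $\|G'\|\le2$. It differs from $G$ only at pairs within distance $2R$. A row or column of $G'$ indexed by a cluster vertex has all entries at most $\theta$ in absolute value. Put
\[
A=\{i\in\Omega\setminus\Ball(U,1):|(G'\bar a)_i|\ge t\},\qquad W=A\cup\supp a .
\]
Then $|G'_{ij}|\le\theta$ for $i\in A$ and $j\in\supp\bar a$. On $\Omega$ we have
\begin{equation}\label{eq:far}
G'\bar a=G\bar a-\sum_{q\ge1}\mathbf 1_{\widehat J_q}Ga_q .
\end{equation}
By \eqref{eq:l2}, this gives $[G'\bar a]^{10}\le C\ell^{0.1}n$, and hence $|W|\le\ell^{71}n$.

\emph{Step 2: fingerprints.} In Steps 2 and 3, assume $n\ge H$. Take $\mathcal F$ from Lemma~\ref{lem:net} with $h=\ell^{80}$ and $\kappa=\ell^{-80}$. For $(b,F)\in\mathcal F$, put
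\[
\Sigma(b,F)=\bigl(\Omega\cap\Ball(\supp b,2R)\bigr)\cup\{i\in\Omega:|F_i|\ge t/4\}.
\]
Let $\mathcal S$ be the family of those sets $\Sigma(b,F)$ that have at most $e^{\ell/10}n$ elements. It depends on neither $G$ nor $a$.

\emph{Claim.} Let $b\in\mathbb Z^\Omega$ satisfy $\|b\|_r^r\le n$ and $[Gb]_\Omega^{10}\le\ell n$. Let $I\subset\Omega$ have at least $tn$ elements, and suppose that
\begin{equation}\label{eq:claim}
|(G'b)_i|\ge t\quad\text{and}\quad|G'_{ij}|\le\theta\qquad\text{for all }i\in I,\ j\in\supp b .
\end{equation}
Then some member of $\mathcal S$ contains at least $tn/200$ points of $I$.

To prove the claim, round $b$ at random to $\tilde b\in(h\mathbb Z)^\Omega$. For $i\in I$, the variable $\xi=(G'\tilde b)_i$ has a mean $\bar\xi$ with $|\bar\xi|\ge t$. Its centered part is a sum of independent terms bounded by $\theta h\le t$. If $v$ is its variance, then
\[
\E\xi^4\le8(\bar\xi^4+3v^2+\bar\xi^2v)\le24(\E\xi^2)^2 .
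\]
The Paley--Zygmund inequality gives $\mathbf P(|\xi|\ge t/2)\ge1/50$. Hence, with probability at least $1/100$, at least $|I|/100$ points of $I$ satisfy $|(G'\tilde b)_i|\ge t/2$. Fix such an outcome that also satisfies \eqref{eq:round}, and take the pair $(\tilde b,F)$ given by Lemma~\ref{lem:net}.

We have $|(G\tilde b)_i-F_i|\le t/4$ at all but $(4/t)^{10}\kappa n\le tn/200$ points of $\Omega$. Also $(G'\tilde b)_i=(G\tilde b)_i$ outside $\Ball(\supp\tilde b,2R)$. So $\Sigma(\tilde b,F)$ contains at least $tn/200$ points of $I$. Finally, \eqref{eq:round} gives $[F]^{10}\le Chn$. Together with \eqref{eq:ball}, this yields
\[
|\Sigma(\tilde b,F)|\le e^{\ell/20}n+C\ell^{150}n\le e^{\ell/10}n .
\]
The claim follows.

\emph{Step 3: the container.} Select members of $\mathcal S$ one at a time, for as long as some member contains at least $tn/200$ points of $W$ that are not yet covered. This stops after at most $200\ell^{78}$ selections.

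Choose a maximal set of heavy vertices whose balls of radius $R$ are disjoint. Add to it all $j$ with $|a_j|>\ell$, and call the result $Y$. Then $|Y|\le n/H+n\ell^{-r}\le n\ell^{-1.9}$. Let $Z$ be the union of $Y$ and the selected sets, and put
\[
\Omega_0=\Omega\cap\Ball(Z,2R+1).
\]
Define $\mathcal C_\ell(\Omega,n)$ as the family of all sets of this form, where $Z$ is any union of at most $200\ell^{78}$ members of $\mathcal S$ and at most $n\ell^{-1.9}$ points of $\Omega$. By \eqref{eq:ball}, each such set has at most $e^{\ell/4}n$ elements. Since $n\ge\ell^{2000}$,
\[
\log|\mathcal C_\ell(\Omega,n)|\le C\ell^{79}\bigl(n\ell^{-80}+\ell^{96}n^{0.9}\bigr)+Cn\ell^{-0.9}\le n\ell^{-1/2}.
\]

Call a cluster \emph{free} if $\widehat J_q\cap Z=\emptyset$. Put
\[
a'=\sum_{q\text{ free}}a_q,\qquad a_0=\bar a-a',\qquad e=G'a' .
\]
The set $\Omega_0$ contains $\Ball(U,1)$, because every heavy vertex is within distance $2R$ of $Y$. It also contains $\widehat J_q$ for every cluster that is not free. So $(\Omega_0,a_0)$ is an $\ell$-configuration. The decomposition consists of this configuration and the free clusters. We establish two properties.
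\begin{itemize}
\item[(P1)] $|(G'\bar a)_i|<t$ at all but $tn$ points of $(\Omega\setminus\Omega_0)\cup\bigcup_{q\text{ free}}\widehat J_q$.
\item[(P2)] $|e_i|<1/\ell$ at all but $n/\ell$ points of $\Omega$.
\end{itemize}
By the claim and the stopping rule, no subset of $W\setminus Z$ with at least $tn$ points satisfies \eqref{eq:claim} for a vector $b$ as in the claim. The exceptional points in (P1) lie in $A\setminus Z$. Thus $b=\bar a$ gives (P1).

Suppose that (P2) fails. Let $b$ equal the sign of $e$ at $\lceil n/\ell\rceil$ points where $|e_i|\ge1/\ell$, and let it vanish elsewhere. Then $\|b\|_r^r=\|b\|_2^2\le n$ and $[Gb]^{10}\le n$. The set $\supp a'$ lies in $W\setminus Z$ and consists of cluster vertices. Hence fewer than $tn$ of its points satisfy $|(G'b)_i|\ge t$. It also avoids $Y$, so $\|a'\|_\infty\le\ell$. Therefore
\[
n\ell^{-2}\le\langle b,e\rangle=\langle G'b,a'\rangle\le tn+2\sqrt n\,\ell\sqrt{tn}=n(\ell^{-7}+2\ell^{-2.5}),
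\]
which is a contradiction.

If instead $n<H$, there are no heavy vertices. We then put $Z=\Omega_0=\emptyset$, so that all clusters are free and $a_0=0$. Both (P1) and (P2) hold, because $\|G'\bar a\|_\infty\le\theta H<t$.

\emph{Step 4: additivity.} On $\Omega$, define
\[
g=\sum_{q\text{ free}}\mathbf 1_{\widehat J_q}Ga_q,\qquad u=G\bar a-g=Ga_0+e .
\]
By \eqref{eq:far}, $u=G'\bar a$ on the set in (P1). Let $S=\{i:|g_i|\ge1/\ell\}$. By \eqref{eq:l2}, $|S|\le\ell^{2.1}n$. The vectors
\[
p_0=u\mathbf 1_{\Omega\setminus S},\qquad p_q=g\mathbf 1_{S\cap\widehat J_q}\quad(q\text{ free})
\]
have disjoint supports. From (P1), (P2) and \eqref{eq:l2},
\[
[u-p_0]^{10}\le tn+t^{10}|S|\le n/\ell,\qquad[e]^{10}\le n/\ell+\ell^{-8}\|e\|_2^2\le2n/\ell .
\]
For a free cluster, all entries of $Ga_q-p_q$ on $V$ are less than $1/\ell$ in absolute value. On $\widehat J_q$ this follows from the definition of $S$, and elsewhere they are at most $\theta H$. Hence
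\[
[g\mathbf 1_{\Omega\setminus S}]^{10}\le\sum_{q\text{ free}}[Ga_q-p_q]^{10}\le\ell^{-8}\sum_{q\text{ free}}\|a_q\|_2^2\le n/\ell .
\]
Also $[Ga^*]^{10}\le\ell^{-0.3}n$. Combining these bounds, we obtain
\[
\Bigl[Ga-p_0-\sum_{q\text{ free}}p_q\Bigr]_\Omega^{10}\le C\ell^{-0.3}n,\qquad
[Ga_0-p_0]_\Omega^{10}+\sum_{q\text{ free}}[Ga_q-p_q]_{\Omega_q}^{10}\le Cn/\ell .
\]
Both $\psi$ and $[\cdot]^{10}$ are additive over vectors with disjoint supports. Apply \eqref{eq:pert} once to $Ga|_\Omega$, and once to the concatenation of $Ga_0|_\Omega$ and the vectors $Ga_q|_{\Omega_q}$. Since also $\|a_0\|_r^r+\sum_{q\text{ free}}\|a_q\|_r^r\le\|a\|_r^r$, we get \eqref{eq:dec1} and \eqref{eq:dec2} with $\Omega$ in place of $\Omega_0$. Restricting to $\Omega_0$ does not increase the size. By (P1), it changes $\psi(p_0)$ by at most $tn$ in $\ell^1$. This proves the proposition.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sign}}
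\emph{Step 1: choice of signs.} Let $\ell_k=2^k\ell_0$, and choose $K$ with $e^{\ell_K}\ge|V|$. Put $\mathcal B_K=\{V\}$. For $k<K$, let $\mathcal B_k$ be the family of balls of radius $\lfloor\ell_{k+1}^{1/2}\rfloor$ in $\Gamma_{\ell_{k+1}}$. By \eqref{eq:ball}, each member of $\mathcal B_k$ has at most $e^{\ell_k}$ vertices, and each vertex lies in at most $e^{\ell_k}$ members.

Define weights on the nonempty subsets of $V$ by $\mu_{K+1}=0$ and
\[
\mu_k(\Omega')=\frac{\mathbf 1\{\Omega'\in\mathcal B_k\}}{2e^{\ell_k}}+\sum_\Omega\ \sum_{n\ge e^{-\ell_{k+1}}|\Omega|}\frac{\mu_{k+1}(\Omega)}{4n^2}\,\frac{\mathbf 1\{\Omega'\in\mathcal C_{\ell_{k+1}}(\Omega,n)\}}{|\mathcal C_{\ell_{k+1}}(\Omega,n)|}.
\]
Members of $\mathcal C_\ell(\Omega,n)$ are subsets of $\Omega$. Downward induction therefore gives $\sum_{\Omega\ni i}\mu_k(\Omega)\le1$ for all $i$ and $k$.

We apply Lemma~\ref{lem:lll} with $\beta=\ell_0^{1/4}$ to the nonzero vectors in two families.
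\begin{itemize}
\item[(i)] For each $\Omega$ with $\mu_0(\Omega)>0$ and each integer $n\ge\max\{\ell_0^{100},e^{-\ell_0}|\Omega|\}$, take $\mathcal F$ from Lemma~\ref{lem:net} with $\ell=\ell_0$, $h=\ell_0^2$ and $\kappa=1/\ell_0$. Then $\log|\mathcal F|\le Cn/\ell_0$. For each $(b,F)\in\mathcal F$, use $\psi(F)\mathbf 1_\Omega$ with weight $\mu_0(\Omega)/(4n^2|\mathcal F|)$.
\item[(ii)] For each $i\in V$ and $k\ge0$, use the indicator of $\{j:E_{ij}\ge2^{-k}\}$ with weight $2^{-k-2}/\Delta_k$, where $\Delta_k=B16^k/\epsilon$.
\end{itemize}
Each family has total weight at most $1/2$ at every vertex. Let $s$ be the resulting signs. For the family (ii), the bound in Lemma~\ref{lem:lll} is at most $2\Delta_k/\beta$. This gives \eqref{eq:deg}.

\emph{Step 2: balancing level sets.} Put $\cost_k(\Omega)=0$ if $\Omega\in\mathcal B_k$ or $\Omega=\emptyset$. Otherwise put
\[
\cost_k(\Omega)=\beta\log(1/\mu_k(\Omega))+e^{-\ell_k}|\Omega|\in[0,\infty].
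\]
Let $\gamma_k=C_1\sum_{j=0}^k\ell_j^{-0.03}$ and $\gamma_{-1}=0$, where $C_1$ is a large absolute constant. For small $\epsilon_0$, all $\gamma_k$ are at most $1$. We prove by induction on $k$ that, for every admissible $G$ and every $\ell_k$-configuration,
\begin{equation}\label{eq:ind}
|\langle s,\Psi(\Omega,a)\rangle|\le\gamma_k\size(\Omega,a)+\cost_k(\Omega).
\end{equation}
We may assume that the cost is finite and that $a\ne0$, so that the size is at least $1$. Write $\ell=\ell_k$ and $n=\lceil\size(\Omega,a)+e^{-\ell}|\Omega|\rceil$. It suffices to prove
\begin{equation}\label{eq:ind2}
|\langle s,\Psi(\Omega,a)\rangle|\le\gamma_{k-1}\size(\Omega,a)+C\ell^{-0.03}n+\mathbf 1\{n\ge\ell^{100}\}\,\beta\log(1/\mu_k(\Omega)),
\end{equation}
with $C$ independent of $C_1$. Indeed, if $\Omega\in\mathcal B_k$, then $n\le3\size(\Omega,a)$ and the last term is at most $n/\ell$. Otherwise we use $C\ell^{-0.03}n\le2C\ell^{-0.03}\size(\Omega,a)+e^{-\ell}|\Omega|$.

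Let $k=0$. If $n<\ell^{100}=1/\epsilon$, then $\|Ga\|_\infty<1$ and $\Psi(\Omega,a)=0$. Otherwise round $a$ with $h=\ell^2$. Since $(G^2)_{jj}\le G_{jj}\le\epsilon$, we have $\E\|G(\tilde a-a)\|_2^2\le\epsilon hn$. So some outcome satisfies both \eqref{eq:round} and $\|G(\tilde a-a)\|_2^2\le n/\ell$. The corresponding $F$ in the family (i) satisfies $[Ga-F]_\Omega^{10}\le Cn/\ell$. Hence $|\supp\psi(F)|\le Cn$, and \eqref{eq:pert} gives
\[
\|\Psi(\Omega,a)-\psi(F)\mathbf 1_\Omega\|_1\le C\ell^{-0.1}n .
\]
The choice of $s$ gives $|\langle s,\psi(F)\mathbf 1_\Omega\rangle|\le C\ell^{-1/4}n+\beta\log(1/\mu_0(\Omega))$. This proves \eqref{eq:ind2} for $k=0$.

Let $k\ge1$. Apply Proposition~\ref{prop:dec}, and then the induction hypothesis to each piece. The balls belong to $\mathcal B_{k-1}$ and cost nothing. If $\Omega_0\ne\emptyset$, then $n\ge\ell^{2000}$ and
\[
\cost_{k-1}(\Omega_0)\le\beta\log(1/\mu_k(\Omega))+\beta\bigl(\log(4n^2)+n\ell^{-1/2}\bigr)+e^{-\ell/4}n .
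\]
Since $\beta\le\ell^{1/4}$, the last two terms are at most $C\ell^{-1/4}n$. Now \eqref{eq:dec1} and \eqref{eq:dec2} give \eqref{eq:ind2}, and the induction is complete.

Taking $k=K$ and $\Omega=V$, we obtain, with $\gamma=C\ell_0^{-0.03}$,
\begin{equation}\label{eq:key}
|\langle s,\psi(Ga)\rangle|\le\gamma\bigl(\|a\|_r^r+[Ga]^{10}\bigr)\qquad\text{for all admissible }G\text{ and all }a\in\mathbb Z^V .
\end{equation}

\emph{Step 3: from level sets to the quadratic form.} Let $f=G^{1/2}y$ with $\|y\|_2=1$, so that $\|f\|_2\le1$. For $\rho>0$, let $z=z^\rho$ be the unique minimizer in
\[
\mathcal V(\rho)=\min_z\ \tfrac12\|y-\rho G^{1/2}z\|_2^2+\tfrac1r\rho^2\|z\|_r^r .
\]
Using $2z^\rho$ as a competitor at $\rho/2$ gives
\[
\mathcal V(\rho)-\mathcal V(\rho/2)\ge\tfrac1r(1-2^{r-2})\rho^2\|z^\rho\|_r^r .
\]
Since $0\le\mathcal V\le1/2$, integration against $d\rho/\rho$ yields
\begin{equation}\label{eq:K}
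\int_0^\infty\|z^\rho\|_r^r\,\rho\,d\rho\le C .
\end{equation}
The optimality condition gives $|f_i/\rho-(Gz)_i|=|z_i|^{r-1}$.

Fix $T\ge1$, and let $a=a^\rho$ be $Tz$ rounded toward zero to an integer vector. Both $\|a\|_r^r$ and $\|Tz-a\|_2^2$ are at most $T^r\|z\|_r^r$. Put $f^\rho=f/(T\rho)$ and $g^\rho=T^{-2}Ga$. Then
\[
f^\rho-g^\rho=T^{-1}(f/\rho-Gz)+T^{-2}G(Tz-a).
\]
We estimate the second term in $\ell^2$, and the first in $\ell^{r'}$, where $r'=r/(r-1)\in[4-r,10]$. This gives $[f^\rho-g^\rho]^{10}\le CT^{r-4}\|z\|_r^r$. With the measure $dm=T^2\rho\,d\rho$, \eqref{eq:K} and direct integration yield
\[
\int[f^\rho-g^\rho]^{10}dm\le CT^{r-2},\qquad\int\|a^\rho\|_r^r\,dm\le CT^4,
\]
\[
\int[f^\rho]^{10}dm\le1,\qquad\int\psi(f_i^\rho)\,dm=\tfrac14f_i^2 .
\]
The matrix $T^{-2}G$ is admissible, so \eqref{eq:key} applies to $g^\rho$. By \eqref{eq:pert} and H\"older's inequality,
\[
\Bigl|\sum_is_if_i^2\Bigr|\le4\int\|\psi(f^\rho)-\psi(g^\rho)\|_1\,dm+4\int|\langle s,\psi(g^\rho)\rangle|\,dm\le CT^{(r-2)/10}+C\gamma T^4 .
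\]
Choosing $T=\gamma^{-1/5}$ proves \eqref{eq:sign}, for suitably small $c_0$ and $\epsilon_0$. \qed

\subsection{Dimension-free estimates for Legendre polynomials}
The next lemma supplies (H1) and (H2) on the sphere. It is where $d\ge2$ is needed.

\begin{lemma}\label{lem:leg}
Let $d\ge2$ and $0<\tau\le1$.
\begin{itemize}
\item[(a)] For $K\ge1$ and $x\in\Sd$, $\ \omega\{y:\sup_{k\ge K}|P_k(x\cdot y)|\ge\tau\}\le C\tau^{-4}/N_K$.
\item[(b)] For each $u\in[0,1]$, the nonnegative integers split into at most $C\tau^{-3}$ intervals, on each of which $k\mapsto P_k(u)$ varies by at most $\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
Erd\'elyi, Magnus and Nevai \cite{EMN} proved that the orthonormal Jacobi polynomials with parameters $a,b\ge-1/2$ satisfy
\[
(1-u)^{a+1/2}(1+u)^{b+1/2}p_k(u)^2\le\frac{2e}\pi\bigl(2+\sqrt{a^2+b^2}\bigr),\qquad-1\le u\le1 .
\]
Take $a=b=(d-2)/2$, and put $\kappa_d=\int_0^\pi\sin^{d-1}\alpha\,d\alpha\le2$. Then
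\begin{equation}\label{eq:emn}
\sin^{d-1}\alpha\;Z_kP_k(\cos\alpha)^2\le2d\kappa_d .
\end{equation}

(a) Suppose that $k\ge1$, $0<\alpha\le\pi/2$ and $|P_k(\cos\alpha)|\ge\tau$. Let $m(\alpha)=\omega\{y:|x\cdot y|\ge\cos\alpha\}$. It suffices to prove $m(\alpha)\le C\tau^{-4}/N_k$; the assertion then follows on replacing $\tau$ by $\tau/2$.

The function $v(\alpha)=P_k(\cos\alpha)$ solves $v''+(d-1)\cot\alpha\,v'+k(k+d-1)v=0$. Hence $v^2+v'^2/(k(k+d-1))$ is nonincreasing on $(0,\pi/2]$. This function is symmetric about $\pi/2$, and its integral over the sphere is $2/Z_k$. So $m(\alpha)\le2/(\tau^2Z_k)$. If $\sin\alpha\le1/2$, we also have $m(\alpha)\le C\sin^d\alpha/(d\kappa_d)$. Using the first bound when $\sin\alpha>1/2$, and the second with \eqref{eq:emn} otherwise, we get
\[
m(\alpha)\le\frac{C\sin\alpha}{\tau^2Z_k}.
\]
Next, $Z_k=\binom{k+d-1}{d-1}+\binom{k+d-2}{d-1}$ and $N_k=\binom{k+d}{d}+\binom{k+d-1}{d}$. These formulas imply $Z_k^{1/(d-1)}\ge1+k/d\ge N_k/Z_k$. By \eqref{eq:emn},
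\[
\sin\alpha\le\bigl(4d\tau^{-2}/Z_k\bigr)^{1/(d-1)}\le8\tau^{-2}Z_k/N_k .
\]
The last two displays prove (a).

(b) The case $u=1$ is trivial. Let $u=\cos\alpha$ with $0<\alpha\le\pi/2$. Laplace's formula \cite{Mul} reads
\[
P_k(u)=\E(\cos\alpha+\mathrm i\xi\sin\alpha)^k,
\]
where $\xi$ has density proportional to $(1-\xi^2)^{(d-3)/2}$ on $[-1,1]$, and $\E\xi^2=1/d$. Put $\Delta=\sin^2\alpha+d^{-1/2}\sin\alpha$. The formula gives $|P_{k+1}(u)-P_k(u)|\le\Delta$.

We also have $|P_k(u)|\le C(k\Delta)^{-1/2}$. For $d=2$ this follows from \eqref{eq:emn}. For $d\ge3$, the density of $\xi$ has total variation at most $C\sqrt d$, so integration by parts gives $|P_k(u)|\le C\sqrt d/(k\sin\alpha)$. Furthermore $\mathbf P(1-\xi^2\le v)\le v$ for $d\ge3$, so
\[
|P_k(u)|\le\E\exp\bigl(-\tfrac12k(1-\xi^2)\sin^2\alpha\bigr)\le\frac2{k\sin^2\alpha}.
\]
Thus $|P_k(u)|\le\min\{1,C/(k\Delta)\}$, which implies the stated bound.

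Consequently $|P_k(u)|\le\tau/2$ for $k\ge C\tau^{-2}/\Delta$, and these $k$ form one interval. The remaining $k$ are covered by $C\tau^{-3}$ intervals of at most $\lfloor\tau/\Delta\rfloor+1$ integers each.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $L$ be the largest integer with $N_L\le D$. Let $\mathcal W$ be the set of sequences $w$ with values in $[0,1]$ such that $w_k=1$ for $k\le L$ and $\sum_{k>L}w_kZ_k\le D$. Write $K_w=\sum_kw_kZ_kP_k$, and let $\|\cdot\|_w\ge\|\cdot\|_2$ be its native norm. If $\mathcal D_\phi(\lambda)\le D$, then the sequence $\hat\phi_k/(\hat\phi_k+\lambda)$ is dominated by some $w\in\mathcal W$, and so $\|f\|_w\le\|f\|_{\phi,\lambda}$. It therefore suffices to prove \eqref{eq:univ} with $\|f\|_w$ on the right, for all $w\in\mathcal W$.

For points $(x_i)_{i\in V}$, we use the dictionary formed by the matrices $(P_k(x_i\cdot x_j))$ with $k>L$ and the matrix $(Q_*(x_i\cdot x_j))$, where $Q_*=D^{-1}\sum_{k\le L}Z_kP_k$. Let $E(x\cdot y)$ be the corresponding envelope. We have $\int Q_*(x\cdot y)^2d\omega(y)\le1/D$ and $N_{L+1}>D$. Hence Lemma~\ref{lem:leg}(a) gives
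\begin{equation}\label{eq:env}
\omega\{y:E(x\cdot y)\ge2^{-k}\}\le C16^k/D .
\end{equation}
Condition (H2) holds for any points, with an absolute $B$. To see this, take the common refinement of the partitions in Lemma~\ref{lem:leg}(b) for the numbers $|x_i\cdot x_j|$, $i,j\in\Omega$. It has at most $C|\Omega|^2\tau^{-3}$ intervals. Split each interval by parity, pick one degree from each part, and add $Q_*$.

We construct a sequence of finite sets $V$, each with a common weight $\mu$, such that
\begin{equation}\label{eq:inv}
\Bigl|\mu\sum_{i\in V}f(x_i)^2-\|f\|_2^2\Bigr|\le\eta'\|f\|_w^2\qquad\text{for all }w\in\mathcal W\text{ and all }f,
\end{equation}
and such that (H1) holds with $\epsilon=\mu D$.

\emph{The initial set.} Take $n$ independent uniform points, with $\mu=1/n$. Condition (H1) is trivial when $16^k\ge D$. For the finitely many other $k$, use \eqref{eq:env}, Hoeffding's inequality and a union bound over the points. This shows that (H1) holds with an absolute constant $B_0$, with probability tending to $1$ as $n\to\infty$. We enlarge $B_0$ so that it also serves in (H2).

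Fix $K>L$, and write $f=f'+f''$, where $f''$ contains the degrees $k\ge K$. If $\|f\|_w\le1$, then $\|f''\|_2^2\le D/Z_K$. Bounding the norm of a kernel matrix by its Frobenius norm gives
\[
\|f''\|_V^2\le D\Bigl(n^{-2}\sum_{i,j}\sup_{k\ge K}P_k(x_i\cdot x_j)^2\Bigr)^{1/2}.
\]
Neither bound depends on $w$. By Lemma~\ref{lem:leg}(a), the second tends to zero in probability as $K,n\to\infty$. For fixed $K$, the law of large numbers applies uniformly on the unit ball of $\Pi_{K-1}$. Choosing first $K$ and then $n$ large, we obtain a set that satisfies (H1) and \eqref{eq:inv} with $\eta'=\eta/8$, and for which $\epsilon$ is as small as we wish.

\emph{Halving.} Suppose that \eqref{eq:inv} holds with $\eta'\le1$. For $w\in\mathcal W$, the matrix
\[
G=\frac\mu2\bigl(K_w(x_i\cdot x_j)\bigr)=\epsilon\Bigl(\frac12Q_*(x_i\cdot x_j)+\sum_{k>L}\frac{w_kZ_k}{2D}P_k(x_i\cdot x_j)\Bigr)
\]
has norm at most $(1+\eta')/2\le1$, so it is admissible. The vector $(\sqrt{\mu/2}\,f(x_i))_i$ has the form $G^{1/2}y$ with $\|y\|_2\le\|f\|_w$. Theorem~\ref{thm:sign} therefore gives one signing with
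\[
\Bigl|\mu\sum_is_if(x_i)^2\Bigr|\le2\epsilon^{c_0}\|f\|_w^2\qquad\text{for all }w\in\mathcal W\text{ and all }f .
\]
Keep the points with $s_i=1$, and double $\mu$. Then $\epsilon$ doubles, and $\eta'$ increases by at most $2\epsilon^{c_0}$. By \eqref{eq:deg}, condition (H1) persists with $(1+\epsilon^{c_0})B$ in place of $B$.

Repeat this step while $\epsilon\le\epsilon_1=c\eta^{1/c_0}$. If $c$ is small enough, the sum of all the numbers $\epsilon^{c_0}$ is at most $\eta/16$. Then $\eta'\le\eta/4$ and $B\le2B_0\le1/\epsilon_1$ throughout, and $\epsilon_1\le\epsilon_0$. So every step is justified. The final set $X$ has weight $\mu>\epsilon_1/D$. Taking $f=1$ in \eqref{eq:inv} gives $\bigl|\mu|X|-1\bigr|\le\eta/4$. Hence $|X|\le2D/\epsilon_1$, and replacing $\mu$ by $1/|X|$ leaves an error of at most $\eta\|f\|_w^2$. \qed

\subsection{Proofs of the remaining results}
\begin{proof}[Proof of Proposition \ref{prop:lower}]
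Take $k$ with $Z_k>D$. Let $\phi=Z_kP_k$ and $\lambda=Z_k/D-1$, so that $\mathcal D_\phi(\lambda)=D$. For $x\in X$, the function $f(y)=P_k(x\cdot y)$ satisfies $\|f\|_X^2\ge1/|X|$, $\|f\|_2^2=1/Z_k$ and $\|f\|_{\phi,\lambda}^2=1/D$. Letting $k\to\infty$ in \eqref{eq:univ} gives $|X|\ge D/\eta$.

On the circle, Dirichlet's theorem on simultaneous approximation gives $k\ge1$ such that $|\sin k\alpha|\le1/10$ at all points $\alpha$ of $X$. This contradicts \eqref{eq:mz} for the two-dimensional space $\mathbb H_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Let $X$ contain a $(D,1/2)$-universal set, and let $\mathcal D_\phi(\lambda)\le D$. The function $g=f-I_Xf$ vanishes on $X$, so \eqref{eq:univ} and \eqref{eq:point} give
\begin{equation}\label{eq:zero}
\|g\|_2^2\le\lambda\|g\|_\phi^2,\qquad\|g\|_\infty^2\le2\lambda D\|g\|_\phi^2 .
\end{equation}
Also $\|g\|_\phi\le\|f\|_\phi$. Every $\lambda>m^{-1}\sum_{j>m}\sigma_j$ satisfies $\mathcal D_\phi(\lambda)\le2m$. Letting $\lambda$ decrease to this bound proves the two upper estimates.

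The operator $\mathcal L=\int\phi_x\otimes\phi_x\,d\omega(x)$ on $\mathcal N_\phi$ has eigenvalues $\sigma_j$. If $|Y|\le m$, then $I_Y$ is an orthogonal projection of rank at most $m$. Hence
\[
e_\infty(Y,\phi)^2\ge\int\|\phi_x-I_Y\phi_x\|_\phi^2\,d\omega(x)=\operatorname{tr}\bigl((I-I_Y)\mathcal L\bigr)\ge\sum_{j>m}\sigma_j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Put $|f|_*^2=\|f\|_\Lambda^2+\lambda\|f\|_\phi^2$. By \eqref{eq:univ}, $\|f\|_2^2\le\|f\|_{\phi,\lambda}^2\le2|f|_*^2$. Let $\bar f$ be the estimator \eqref{eq:est} for noise-free data. It is the mean of $f_{\Lambda,X,\lambda}$.

For $g=f^*-I_Xf^*$, \eqref{eq:univ} and \eqref{eq:zero} give $\|g\|_\Lambda^2\le2\lambda\|g\|_\phi^2$. Comparing $\bar f$ with $I_Xf^*$, we get
\[
\|\bar f-f^*\|_\Lambda^2+\lambda\|\bar f\|_\phi^2\le2\lambda\|g\|_\phi^2+\lambda\|I_Xf^*\|_\phi^2\le2\lambda\|f^*\|_\phi^2 .
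\]
Thus $|\bar f-f^*|_*\le(1+\sqrt2)\sqrt\lambda\|f^*\|_\phi$, and so $\|\bar f-f^*\|_2^2\le12\lambda\|f^*\|_\phi^2$.

The difference $f_{\Lambda,X,\lambda}-\bar f$ represents the functional $f\mapsto|\Lambda|^{-1}\sum_i\varepsilon_if(x_i)$ on $(\mathcal H_{X,\phi},|\cdot|_*)$. By \eqref{eq:point}, each point evaluation has squared norm at most $2\mathcal D_\phi(\lambda)$ on this space. Independence gives $\E|f_{\Lambda,X,\lambda}-\bar f|_*^2\le2M^2\mathcal D_\phi(\lambda)/|\Lambda|$. Adding the squared bias and the variance completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:design}]
We use a criterion of Jatoi and Zhuang \cite[Proposition 2.1]{JZ}, which builds on \cite{BRV}. Suppose that a finite multiset $Y$ satisfies
\begin{equation}\label{eq:JZ}
\Bigl|\sum_{y\in Y}p(y)\Bigr|\le At^{d-1}\int|\nabla p|\,d\omega\qquad\text{for all }p\in\Pi_t\text{ of mean zero}.
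\end{equation}
Then $Y$ becomes a spherical $t$-design after at most $C_d(1+A)t^d$ points are added.

Let $X$ be $(N_t,1/2)$-universal with $|X|\le CN_t$. For $z\in\Sd$, the polynomial $p(x)=\sum_{k\le t}Z_kP_k(x\cdot z)$ satisfies $p(z)=\|p\|_\infty=\|p\|_2^2=N_t$. By Bernstein's inequality, $p\ge N_t/2$ within distance $1/(2t)$ of $z$. So \eqref{eq:mz} shows that every cap of radius $1/(2t)$ contains at most $C$ points of $X$.

Take a $t$-design $\mathcal T$ with at most $C_dt^d$ points \cite{BRV}. Its covering radius is at most $C_d/t$ \cite{Yud}. Send each $x\in X$ to a nearest point $x'\in\mathcal T$. Each point of $\mathcal T$ is used at most $C_d$ times. Take that many copies of $\mathcal T$, and for each $x\in X$ replace one copy of $x'$ by $x$. The resulting multiset $Y$ contains $X$. For $p\in\Pi_t$ of mean zero,
\[
\Bigl|\sum_{y\in Y}p(y)\Bigr|\le\sum_{x\in X}|p(x)-p(x')|\le\frac{C_d}t\sum_{x\in X}\ \sup_{\operatorname{dist}(z,x)\le C_d/t}|\nabla p(z)| .
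\]
The components of $\nabla p$ lie in $\Pi_{t+1}$, so the localized reproducing kernels of \cite{NPW} give
\[
|\nabla p(z)|\le C_dt^d\int(1+t\operatorname{dist}(z,u))^{-d-1}|\nabla p(u)|\,d\omega(u).
\]
By the bound on caps, $\sum_{x\in X}(1+t\operatorname{dist}(x,u))^{-d-1}\le C_d$ for every $u$. Hence \eqref{eq:JZ} holds with $A=C_d$.
\end{proof}

\end{document}
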